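\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\title{A Counting Proof of the Matrix Multiplication Bound
for Simplifiable Puzzles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof for Simplifiable SUSPs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Anderson and Le proved that a simplifiable strong uniquely solvable puzzle
(SUSP) with $s$ rows and $k$ columns bounds the matrix multiplication exponent
by $\omega\le 3(k\log m-\log s)/(k\log(m-1))$ for every integer $m\ge3$.
We give a short, self-contained proof that is valid over every field.
One counting argument replaces their analysis of perfect matchings and graph
products. One explicit identity, followed by a standard block recursion,
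replaces the representation-theoretic bound that they quote.
\end{abstract}

\section{Introduction}\label{sec:intro}

The exponent $\omega$ of matrix multiplication over a field $\F$ is the infimum
of the numbers $\tau$ such that $O(n^\tau)$ arithmetic operations suffice to
multiply two $n$-by-$n$ matrices. Strassen showed that $\omega<2.81$
\cite{str69}, and Coppersmith and Winograd that $\omega<2.376$ \cite{cw90}.
Recent preprints reach $\omega\le9/4$ over $\mathbb{C}$ \cite{ope26,pas26}.

In the framework of Cohn and Umans \cite{cu03,cksu05}, bounds on $\omega$ come
from sets of words over $\{1,2,3\}$ called \emph{strong uniquely solvable
puzzles (SUSPs)}. Cohn et al.\ give one bound for a single SUSP and a better one
for an infinite family. Anderson and Le \cite{al23} introduced
\emph{simplifiable} SUSPs, and their main theorem says that one such puzzle is
enough for the better bound. Their puzzle with $23$ rows and $7$ columns gives
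$\omega\le2.505$ in this way.

Their proof has three layers: (i) simplification preserves the perfect matchings
of 2D and then 3D graphs, and perfect matchings characterize SUSPs \cite{ajx};
(ii) simplification lifts to graph products, so every power of a simplifiable
SUSP is an SUSP; and (iii) the family of powers is passed to
\cite[Corollary~3.6]{cksu05}. That corollary rests on the triple product
property in a wreath product and on the Cohn-Umans bound in terms of character
degrees.

\subsection{Our Contributions}

We prove the main theorem of Anderson and Le \cite[Theorem~2]{al23} without any
of these three layers.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Suppose that a simplifiable $(s,k)$-SUSP exists. Then, over every field and for
every integer $m\ge3$,
\[
  \omega\le 3\cdot\frac{k\log m-\log s}{k\log(m-1)}.
\]
\end{restatable}

\noindent
Optimizing over $m$ gives the statement in \cite{al23}, since algorithms of cost
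$O(n^{\omega+\epsilon})$ exist for all $\epsilon>0$ by the definition of
$\omega$.

The main step is an observation about rearrangements. Take a list of edges of a
3D graph, with repetitions allowed, whose three coordinate sequences are
rearrangements of one another. Simplification never deletes an edge on such a
list, because two nested finite sets of the same size are equal.

This observation (Lemma~\ref{lem:count}) does all the work of layers (i) and
(ii), so a reader who accepts layer (iii) needs nothing else. We then remove
layer (iii) too, using only linear algebra. No outside result is assumed.
The other results of \cite{al23}, such as polynomial-time verification and
closure under products, are neither used nor reproved, and we obtain no new
numerical bound on $\omega$.

\subsection{Related Work}

The closest precedent for Lemma~\ref{lem:count} is
\cite[Proposition~6.3]{cksu05}, which turns an SUSP into a local SUSP by
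concatenating its rows in all $s!$ orders. There each row is used once. Our
point is that simplifiability allows the rows to be repeated any number of
times, which removes the loss in size per column.

Restricting a power to words with fixed statistics is a standard companion to
Strassen's combinatorial degenerations \cite{str87}; see
\cite[Lemma~3.9]{asu13} and especially \cite[Theorem~23]{cftz22}. A
simplification step is a special combinatorial degeneration, so
Lemma~\ref{lem:count} can be seen as an instance of that method in which no
weights need to be constructed.

The route from local SUSPs to independent matrix products is due to Cohn et al.\
\cite[Sections~5 and~6]{cksu05}, who use the simultaneous triple product
property in an abelian group. Lemma~\ref{lem:identity} is a version of their
construction in which characters are replaced by explicit dual bases.
Lemma~\ref{lem:recursion} is the elementary equal-size case of Sch\"onhage's
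asymptotic sum inequality \cite{sch81}, and we include the standard argument
(cf.\ \cite[Chapter~15]{bcs97}). Neither border rank nor the general inequality
is needed.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:count}
the counting argument. Section~\ref{sec:mm} turns the resulting puzzles into
algorithms and proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} ends
with a question.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. For positive integers $s$ and $k$, an
\emph{$(s,k)$-puzzle} is a set $P$ of $s$ words in $[3]^k$. The words are its
\emph{rows} and the $k$ positions are its \emph{columns}.

\subsection{From Puzzles to 3D Graphs}

The \emph{3D graph} $H_P\subseteq P^3$ of \cite{ajx} has as its edges the triples
$(u,v,w)$ for which there is no column $i$ where exactly two of the conditions
\begin{equation}\label{eq:conditions}
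  u_i=1,\qquad v_i=2,\qquad w_i=3
\end{equation}
hold. It always contains the \emph{diagonal} $\{(u,u,u)\mid u\in P\}$. The
puzzle is a \emph{local SUSP} if $H_P$ contains nothing else.

\begin{definition}[Simplifiable SUSP \cite{al23}]\label{def:simplifiable}
Let $H\subseteq P^3$. Suppose that $S\subseteq P$ and distinct
$\alpha,\beta\in[3]$ satisfy
\begin{equation}\label{eq:step}
  e_\alpha\in S\ \Longrightarrow\ e_\beta\in S
  \qquad\text{for all } e=(e_1,e_2,e_3)\in H.
\end{equation}
The \emph{simplification step} $(S,\alpha,\beta)$ deletes from $H$ all edges $e$
with $e_\alpha\notin S$ and $e_\beta\in S$. An $(s,k)$-puzzle $P$ is a
\emph{simplifiable $(s,k)$-SUSP} if some sequence of such steps reduces $H_P$ to
the diagonal.
\end{definition}

Anderson and Le phrase a step in terms of the projection of $H$ onto two
coordinates: if no projected edge crosses between $S$ and its complement in one
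direction, then all edges whose projections cross are deleted. This is the same
operation, with the order of $\alpha$ and $\beta$ recording the empty direction.

\subsection{From Matrix Products to Trilinear Forms}

We represent $p$ independent matrix products of the same shape by the form
\[
  T_p(n_1,n_2,n_3)=\sum_{u=1}^{p}\tr(X_uY_uZ_u),
\]
where $X_u$, $Y_u$, $Z_u$ are matrices of distinct variables, of sizes
$n_2\times n_3$, $n_3\times n_1$, $n_1\times n_2$. The coefficients of the
$Z$-variables are the entries of the products $X_uY_u$. A trilinear form has
\emph{rank at most $r$} if it is a sum of $r$ products
$\ell(X)\,\ell'(Y)\,\ell''(Z)$ of linear forms.

The \emph{tensor product} of two trilinear forms is obtained by pairing the
indices of their variables and multiplying their coefficients. Multiplying two
decompositions term by term shows that rank bounds multiply. Pairing indices
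also shows that the tensor product of $T_p(n_1,n_2,n_3)$ and
$T_{p'}(n_1',n_2',n_3')$ is $T_{pp'}(n_1n_1',n_2n_2',n_3n_3')$.

\section{Rearrangements of Rows Form Local SUSPs}\label{sec:count}

We regard a sequence $u=(u^1,\dots,u^N)\in P^N$ as one row with $kN$ columns, by
concatenation.

\begin{lemma}\label{lem:count}
Let $P$ be a simplifiable $(s,k)$-SUSP and let $N\ge1$. There is a local SUSP
$Q\subseteq P^N$ with $|Q|\ge s^N/(N+1)^s$ whose rows are rearrangements of one
another.
\end{lemma}

\begin{proof}
Classify the sequences in $P^N$ by the number of times that each row of $P$
occurs. There are at most $(N+1)^s$ classes. Let $Q$ be a largest one.

Let $(u,v,w)\in H_Q$. Then $e^j=(u^j,v^j,w^j)$ is an edge of $H_P$ for each
$j\in[N]$. Follow the simplification of $H_P$, and suppose that
$e^1,\dots,e^N$ are all present before a step $(S,\alpha,\beta)$. By
\eqref{eq:step},
\[
  \{j\mid e^j_\alpha\in S\}\subseteq\{j\mid e^j_\beta\in S\}.
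\]
These sets have the same size, because $u,v,w$ lie in one class. So they are
equal, and the step deletes no $e^j$. Thus every $e^j$ survives to the end and
lies on the diagonal, that is, $u=v=w$. \qed
\end{proof}

The puzzles $Q$ satisfy $|Q|^{1/(kN)}\to s^{1/k}$, so quoting
\cite[Corollary~3.6]{cksu05} at this point would already finish the proof over
$\mathbb{C}$. The next section makes that citation unnecessary.

\section{Local SUSPs Multiply Matrices}\label{sec:mm}

\subsection{An Averaging Identity}

The words ``exactly two'' in the definition of $H_P$ correspond to a simple
fact: the product of two constants and a function of mean zero has mean zero.

\begin{lemma}\label{lem:identity}
Let $|\F|\ge3$, $m\ge3$ and $q=m-1$. Let $Q$ be a local SUSP with $p$ rows and
$K$ columns, in which every row contains each symbol $j\in[3]$ exactly $K_j$
times. Then $T_p(q^{K_1},q^{K_2},q^{K_3})$ has rank at most $m^K$.
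\end{lemma}

\begin{proof}
Choose nonzero $\lambda_1,\dots,\lambda_m\in\F$ with sum $1$. (Fix all but two of
them; the next one has only two values to avoid.) For a function $h$ on $[m]$,
define its mean to be $\E h=\sum_t\lambda_th(t)$. Let $\delta_a$ be the indicator
function of the point $a$. For $a\in[q]$, put
$f_a=\delta_a/\lambda_a-\delta_m/\lambda_m$ and $g_a=\delta_a-\lambda_a$. Then
\begin{equation}\label{eq:dual}
  \E1=1,\qquad \E f_a=\E g_a=0,\qquad
  \E(f_ag_b)=\begin{cases}1&\text{if }a=b,\\0&\text{otherwise.}\end{cases}
\end{equation}
Extend $\E$ to functions of $t\in[m]^K$ by taking the mean in every coordinate.
For $I\subseteq[K]$ and $a\in[q]^I$, write $f_a(t)=\prod_{i\in I}f_{a_i}(t_i)$,
and define $g_a(t)$ likewise.

For $u\in Q$, let $D_j(u)=[q]^{\{i\,\mid\,u_i=j\}}$, a set of size $q^{K_j}$.
Index the entries of $X_u$, $Y_u$, $Z_u$ by
\[
  D_2(u)\times D_3(u),\qquad D_3(u)\times D_1(u),\qquad D_1(u)\times D_2(u),
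\]
respectively, and encode each of these matrices $M$ as the function
\[
  \widehat M(t)=\sum_{a,b}M_{a,b}\,f_a(t)\,g_b(t).
\]
If $u_i=1$, then $\widehat X_u$ does not depend on $t_i$. Otherwise it has mean
zero in $t_i$. The same holds for $\widehat Y_u$ with the symbol $2$, and for
$\widehat Z_u$ with the symbol $3$.

Suppose that $u,v,w\in Q$ are not all equal. Since $Q$ is local, exactly two of
the conditions \eqref{eq:conditions} hold in some column $i$. Two of
$\widehat X_u,\widehat Y_v,\widehat Z_w$ are then constant in $t_i$, and the
third has mean zero in $t_i$. Hence
$\E(\widehat X_u\widehat Y_v\widehat Z_w)=0$.

Suppose instead that $u=v=w$. The three symbols of $u$ partition the columns, so
the coefficient of $(X_u)_{b,c'}(Y_u)_{c,a'}(Z_u)_{a,b'}$ in
$\E(\widehat X_u\widehat Y_u\widehat Z_u)$ factors as
$\E(f_ag_{a'})\E(f_bg_{b'})\E(f_cg_{c'})$. By \eqref{eq:dual}, this is $1$ if
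$(a,b,c)=(a',b',c')$ and $0$ otherwise. Hence
$\E(\widehat X_u\widehat Y_u\widehat Z_u)=\tr(X_uY_uZ_u)$.

Together, the two cases give
\[
  \sum_{u\in Q}\tr(X_uY_uZ_u)
  =\E\Bigl[\Bigl(\sum_{u\in Q}\widehat X_u\Bigr)
           \Bigl(\sum_{v\in Q}\widehat Y_v\Bigr)
           \Bigl(\sum_{w\in Q}\widehat Z_w\Bigr)\Bigr].
\]
The right side has one product of linear forms for each $t\in[m]^K$. \qed
\end{proof}

\subsection{Bounding the Exponent}

An identity for several products at once can be applied recursively to batches
of products.

\begin{lemma}[Sch\"onhage]\label{lem:recursion}
If $T_p(n_1,n_2,n_3)$ has rank at most $r$ and $d=n_1n_2n_3\ge2$, then
$d^{\,\omega}\le2(r/p)^3$.
\end{lemma}

\begin{proof}
The trace is invariant under cyclic shifts, so $T_p(n_2,n_3,n_1)$ and
$T_p(n_3,n_1,n_2)$ also have rank at most $r$. The tensor product of the three
forms is $T_{p^3}(d,d,d)$, and it has rank at most $r^3$. Comparing coefficients
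of the $Z$-variables expresses the entries of $p^3$ independent $d$-by-$d$
products as linear combinations of $r^3$ products $\ell(X)\,\ell'(Y)$. These
$p^3d^2$ entries are linearly independent, so $L=\lceil r^3/p^3\rceil\ge d^2$.

The expressions are bilinear, so they remain valid when the variables are
replaced by square blocks. Call $p^3$ products a \emph{batch}. With $O(d^{2j})$
linear operations, a batch of products of order $d^j$ reduces to $r^3$ products
of order $d^{j-1}$, which fit into $L$ batches. The cost $C_j$ of a batch of
order $d^j$ therefore satisfies $C_j\le LC_{j-1}+O(d^{2j})$, whence
$C_j=O(jL^j)$. Padding matrices to the next power of $d$ gives
$d^{\,\omega}\le L\le2(r/p)^3$. \qed
\end{proof}

The three lemmas now give the theorem.

\mainthm*

\begin{proof}
We may assume that $|\F|\ge3$, because an operation in $\F_4$ costs a constant
number of operations in $\F_2$. Given $N$, take $Q$ from Lemma~\ref{lem:count}.
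Its rows are rearrangements of one another, so Lemma~\ref{lem:identity} applies
with $K=kN$. Lemma~\ref{lem:recursion}, with $p=|Q|$, $r=m^{kN}$ and
$d=(m-1)^{kN}$, then yields
\[
  (m-1)^{kN\omega}\le2\left(\frac{m^{kN}(N+1)^s}{s^N}\right)^{3}.
\]
Taking $N$-th roots and letting $N\to\infty$ gives
$(m-1)^{k\omega}\le(m^k/s)^3$. The theorem follows by taking logarithms. \qed
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The bound for simplifiable SUSPs follows from a count, an identity and a block
recursion. Simplifiability enters only through one consequence: a list of edges
of $H_P$ whose three coordinate sequences are rearrangements of one another
must lie on the diagonal. The proof therefore applies unchanged to every puzzle
with this property. We do not know whether, for some width, there are such
puzzles with more rows than any simplifiable SUSP.

\end{document}
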